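\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{theo}{Theorem}
\renewcommand{\thetheo}{\Alph{theo}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the strong approximation of the integrated
empirical process by means of first passage times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Alvarez-Andrade, Bouzebda and Lachal showed that the integrated empirical
process is approximated by weighted Brownian bridges at the rate
$n^{-1/2}\log n$, with an exponential tail bound. They deduced this from the
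Koml\'os-Major-Tusn\'ady theorem, which carries nearly all of the difficulty.
We give a short self-contained proof of both results. We couple the order
statistics with the first passage times of a Brownian bridge with drift. Under
dyadic splitting, the two families obey explicit formulas driven by the same
normal variables. As a result, the proof needs neither Tusn\'ady's lemma nor
any substitute for it.
\\
\noindent \textbf{Key words:} Integrated empirical process; Brownian bridge;
Strong approximation; First passage times; Gamma process.
\\
\noindent \textbf{AMS Classifications:} primary: 60F17; 62G30;
secondary: 60F15; 60J65.
\end{abstract}

\section{Introduction}

Let $F$ be a continuous distribution function [d.f.] with quantile function
$Q$, and let $\{U_i:i\in\mathbb{N}^*\}$ be independent random variables
[r.v.'s], uniform on $(0,1)$. Then the r.v.'s $X_i:=Q(U_i)$ are independent
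with d.f. $F$. We write $\mathbb{F}_n$ and $\mathbb{U}_n$ for the empirical
d.f.'s of $X_1,\dots,X_n$ and of $U_1,\dots,U_n$, so that
$\mathbb{F}_n=\mathbb{U}_n\circ F$. The \emph{uniform empirical process} is
$$
\beta_n(u):=\sqrt{n}\,(\mathbb{U}_n(u)-u)\quad\text{for}\quad u\in[0,1],
$$
and the \emph{integrated empirical process} is
$$
\overline{\alpha}_n(t):=\sqrt{n}\left(\int_{(-\infty,t]}\mathbb{F}_n(s)\,
d\mathbb{F}_n(s)-\frac12\,F(t)^2\right)\quad\text{for}\quad t\in\mathbb{R}.
$$

The process $\overline{\alpha}_n$ comes from the work of \cite{HN2002} on
goodness-of-fit tests. \cite{ABL2015} approximated it by weighted Brownian
bridges, with an exponential bound on the error. This is their Theorem~2.2,
the central result of their paper; it was extended to $p$-fold integrals in
\cite{ABL2016}. Their proof is a brief reduction to the inequality of
\cite{DKW1956} and to the approximation of $\beta_n$ by Koml\'os, Major and
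Tusn\'ady [KMT] (\citealp{KMT1975}). The depth of the result lies in the KMT
theorem, so that is where a simplification has to be made.

The proofs of the KMT theorem that we know have two stages. First, a symmetric
binomial variable is coupled with a normal one, with an error that does not
grow with the number of trials. This is Tusn\'ady's lemma or a variant of it.
Second, the coupling is applied to the numbers of observations in dyadic
intervals, and the errors are summed. We refer to \cite{MvZ1987},
\cite{BM1989} and \cite{Pollard2002} (Chapter~10 and Appendix~D) for complete
accounts. The first stage requires a fine comparison of binomial and normal
tails, to which \cite{Massart2002} and \cite{CP2004} are devoted.
\cite{Chatterjee2012} replaced it by Stein's method in the companion theorem
for the simple random walk. The most elementary treatment we know is that of
\cite{Krishnapur2020}. He obtains a Tusn\'ady-type lemma by comparing the
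masses, and then the tails, of the binomial laws with $n$ and $4n$ trials,
and he keeps the classical second stage.

Our aim is to remove the first stage. Rather than halving an interval and
counting the observations in each half, we halve the \emph{number of
observations} and measure the length occupied by each half. On the Gaussian
side we do the same with the first passage times of a Brownian bridge with
drift. One change of variable shows that the first split is an explicit
function of a Student variable, and that the second is the same function of a
normal variable (Lemma~\ref{lemsplit}). A Student variable is by definition a
normal variable divided by an independent one, so the coupling is already at
hand. No quantile coupling, Stirling formula or Stein equation is needed. The
errors are then summed by a deterministic argument (Lemma~\ref{lemchain}).

Several ingredients are borrowed. Dyadic schemes, the control of the error by a
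sum of squares along nested intervals, and the use of monotonicity below a
logarithmic scale belong to the classical proofs cited above. The link between
symmetric beta and Student laws is in \cite{Cacoullos1965}. The normal
representation of the midpoint of a stable-$\frac12$ bridge is Formula~(13) of
\cite{HHM2014}. \cite{CR1978} used exponential sums to approximate the
quantile process, and \cite{CHS1987} approximated renewal processes by
inversion; both works take the KMT theorem for partial sums as an input. What
appears to be new is to match the two splitting formulas and so obtain the KMT
coupling itself.

Section~\ref{secstrong} states the results and the textbook facts on which we
rely. Section~\ref{seccoupling} describes the coupling. The proofs are
gathered in Section~\ref{secproofs}.

\section{Strong approximation}\label{secstrong}

Throughout, $\mathbb{W}$ is a standard Wiener process and $\mathbb{B}$ is a
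standard Brownian bridge on $[0,1]$. We begin with the KMT theorem, in the
form in which it will be proved below.

\begin{theo}\label{theoKMT}
On a suitable probability space, there are Brownian bridges
$\{\mathbb{B}_n:n\in\mathbb{N}^*\}$ such that the r.v.'s
$\Delta_n:=\sqrt{n}\,\sup_{u\in[0,1]}|\beta_n(u)-\mathbb{B}_n(u)|$ satisfy
\begin{equation}\label{kmt}
\mathbb{P}\{\Delta_n>7000\,y\}\leq 5n^4e^{-y/4}
\quad\text{for}\quad y>0,\ n\in\mathbb{N}^*.
\end{equation}
\end{theo}

\begin{remark}\label{remspace}
It suffices to couple $(U_1,\dots,U_n)$ with a Brownian bridge for each fixed
$n$. Indeed, given the whole sequence $\{U_i:i\in\mathbb{N}^*\}$, one then
draws each $\mathbb{B}_n$ from the regular conditional law of the $n$th bridge
given $(U_1,\dots,U_n)$. A space is thus ``suitable'' as soon as it carries a
second sequence of independent uniform r.v.'s, independent of the first.
\end{remark}

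The main result is Theorem~2.2 of \cite{ABL2015}, which is stated there for
large $x$.

\begin{theorem}\label{main}
There are positive universal constants $A$, $B$, $C$ such that, with the
bridges of Theorem~\ref{theoKMT}, for every $x>0$ and every
$n\in\mathbb{N}^*$,
\begin{equation}\label{estimation}
\mathbb{P}\!\left\{\sup_{t\in\mathbb{R}}\big|\overline{\alpha}_n(t)
-F(t)\,\mathbb{B}_n(F(t))\big|\geq\frac{1}{\sqrt{n}}\,(A\log n+x)\right\}
\leq B\,e^{-Cx}.
\end{equation}
\end{theorem}

\begin{remark}
Our constants are chosen for ease of checking, and are much weaker than those
of \cite{BM1989}. The approximation by a Kiefer process in \cite{ABL2015}
rests on a different theorem of KMT and is not considered here.
\end{remark}

Besides basic probability theory, we use only the following facts; for the
first two, see, e.g., \cite{RY1999}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1}
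The passage times $\inf\{t:\mathbb{W}(t)=s\}$, $s\geq0$, have independent
increments. The increment over an interval of length $a$ has density
$h_a(t):=a(2\pi t^3)^{-1/2}e^{-a^2/(2t)}$. Moreover, for $z>0$,
$$
\mathbb{P}\Big\{\sup_{[0,t]}|\mathbb{W}|>z\Big\}\leq 2e^{-z^2/(2t)}
\quad\text{and}\quad
\mathbb{P}\Big\{\sup_{[0,1]}|\mathbb{B}|>z\Big\}\leq 2e^{-2z^2}.
$$
\item\label{F2}
Let $p_t$ be the centered normal density with variance $t$. A Brownian bridge
from $0$ to $b$ of duration $n$, restricted to $[0,t]$ with $t<n$, has density
$p_{n-t}(b-\mathbb{W}(t))/p_n(b)$ with respect to the law of $\mathbb{W}$ on
$[0,t]$.
\item\label{F3}
Take $k+1$ independent standard gamma r.v.'s with shapes $a,\dots,a,1$, and
divide them by their sum. The first $k$ ratios have a joint density
proportional to $\prod_i t_i^{a-1}$ on $\{t_i>0,\ \sum_i t_i<1\}$. For $a=1$,
their partial sums are distributed as the order statistics of $k$ independent
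uniform r.v.'s.
\end{enumerate}

\section{The coupling}\label{seccoupling}

Fix $n\in\mathbb{N}^*$. Consider the Brownian bridge from $0$ to $n$ of
duration $n$, together with its passage times:
$$
\mathbb{V}(t):=t+\sqrt{n}\,\mathbb{B}(t/n)\quad\text{and}\quad
T(s):=\inf\{t:\mathbb{V}(t)=s\}\quad\text{for}\quad s,t\in[0,n].
$$
Let $\gamma$ be a standard gamma process: it starts at $0$, is
right-continuous and has independent increments, and $\gamma(s+a)-\gamma(s)$
is gamma distributed with shape $a$. Set
$$
G(s):=n\,\frac{\gamma(s)}{\gamma(n+1)}\quad\text{and}\quad
N(t):=\#\{k\in\{1,\dots,n\}:G(k)\leq t\}\quad\text{for}\quad s,t\in[0,n].
$$
By \ref{F3}, listing $G(1)/n,\dots,G(n)/n$ in an independent, uniformly random
order produces a uniform sample $U_1,\dots,U_n$. For this sample and for
$\mathbb{B}_n=\mathbb{B}$,
\begin{equation}\label{DeltaNV}
\Delta_n=\sup_{t\in[0,n]}|N(t)-\mathbb{V}(t)|.
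\end{equation}
We shall make $N$ close to $\mathbb{V}$ by making $G$ close to $T$.

The \emph{dyadic intervals of generation} $j\geq0$ are the intervals
$[(i-1)n2^{-j},in2^{-j}]$, $1\leq i\leq2^j$. Such an interval $I$ has length
$|I|$, left half $I'$ and right half $I''$. For $D=G$ or $D=T$, let $D(I)$ be
the increment of $D$ over $I$, which is almost surely positive. The function
$$
\varphi(w):=\frac{w}{\sqrt{1+w^2}}
$$
is an odd, $1$-Lipschitz bijection from $\mathbb{R}$ onto $(-1,1)$. We define
the \emph{splitting variable} $w_I(D)$ by
\begin{equation}\label{split}
D(I')-D(I'')=D(I)\,\varphi\big(w_I(D)\big).
\end{equation}
For real $m>0$, a $\chi_m$ variable is the square root of a chi-square
variable with $m$ degrees of freedom. Its density is proportional to
$r^{m-1}e^{-r^2/2}$ on $(0,\infty)$.

\begin{lemma}\label{lemsplit}
Let $I$ range over all dyadic intervals.
\begin{enumerate}[label=(\alph*)]
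\item
The r.v.'s $w_I(G)$ and $G(n)$ are mutually independent. Each $w_I(G)$ is
distributed as $Z/R$, where $Z$ is standard normal and $R$ is an independent
$\chi_{|I|}$ variable.
\item
The r.v.'s $Z_I:=|I|\,w_I(T)/\sqrt{T(I)}$ are independent and standard normal.
\item
For $D=G$ and for $D=T$, we have $\mathbb{P}\{n-D(n)>y\}\leq e^{-y/2}$ for all
$y>0$.
\end{enumerate}
\end{lemma}

Here is the coupling. Start from $\mathbb{B}$, which determines $T$ and the
$Z_I$. Independently of $\mathbb{B}$ and of one another, draw $G(n)$ from its
law and a $\chi_{|I|}$ variable $R_I$ for each dyadic $I$. Define $G$ at the
dyadic points by $G(0)=0$ and (\ref{split}) with $w_I(G):=Z_I/R_I$, and
elsewhere by limits from the right. By Lemma~\ref{lemsplit}, this process $G$
has the required law. We now have
\begin{equation}\label{coupling}
w_I(G)=\frac{Z_I}{R_I}\qquad\text{and}\qquad
w_I(T)=\frac{Z_I}{|I|/\sqrt{T(I)}}.
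\end{equation}

Both denominators in (\ref{coupling}) are typically $\sqrt{|I|}+O(1)$, so each
generation should add only $O(1)$ to $|G-T|$. The next lemma, which is
deterministic, makes this precise. Put $Y_I:=R_I-\sqrt{|I|}$. A \emph{chain}
is a sequence $I_0\supset I_1\supset\dots\supset I_J$ in which $I_j$ is dyadic
of generation $j$.

\begin{lemma}\label{lemchain}
Let $y>0$, and let $J\geq0$ be an integer such that
$\delta:=n2^{-J}\geq256\,y$. Assume that $G(n)$ and $T(n)$ lie in $[n-y,n]$,
and that every chain $I_0\supset\dots\supset I_J$ satisfies
\begin{equation}\label{energy}
\sum_{j<J}\big(Z_{I_j}^2+Y_{I_j}^2\big)\leq y.
\end{equation}
Then $G(I)\leq3\delta/2$ for every $I$ of generation $J$, and
$|G(s)-T(s)|\leq33\,y$ for every $s\in\{0,\delta,2\delta,\dots,n\}$.
\end{lemma}

\section{Mathematical developments}\label{secproofs}

\subsection{Proof of Lemma~\ref{lemsplit}}

Apply \ref{F2} with $b=n$, and optional stopping at the passage time of level
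$n$. On the event $\{T(n)<n\}$, the law of $\mathbb{V}$ stopped at $T(n)$ has
density $p_{n-T(n)}(0)/p_n(n)$ with respect to that of the stopped Wiener
process. So, by \ref{F1}, on this event the increments of $T$ over the dyadic
intervals of length $a$ have the joint density
\begin{equation}\label{densT}
e^{n/2}\Big(1-\frac1n\sum_i t_i\Big)^{-1/2}\prod_i h_a(t_i)
\quad\text{for}\quad t_i>0,\ \sum_i t_i<n.
\end{equation}
For $a=n$, the substitution $v=n(n-t)/t$ turns (\ref{densT}) into
$(2\pi v)^{-1/2}e^{-v/2}$ on $(0,\infty)$, which has total mass one. Hence
$T(n)<n$ almost surely, and $n(n-T(n))/T(n)$ is distributed as the square of a
standard normal variable. This quantity is at least $n-T(n)$, which gives (c)
for $T$. For $G$, the probability in (c) equals $(1-y/n)_+^n\leq e^{-y}$.

Now fix a generation $j$ and put $m=n2^{-j}$. By \ref{F3} and (\ref{densT}),
the increments of $D$ in generation $j+1$ have a joint density of the form
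$\psi(\sum_i t_i)\prod_i f(t_i)$, where
$$
f(t)=t^{m/2-1}\quad\text{if}\quad D=G,\qquad
f(t)=t^{-3/2}e^{-m^2/(8t)}\quad\text{if}\quad D=T.
$$
Condition on the increments of generation $j$. This fixes the factor $\psi$.
The intervals $I$ of generation $j$ are therefore split independently, and, if
$D(I)=L$, the density of $D(I')$ is proportional to $f(v)f(L-v)$ on $(0,L)$.
In accordance with (\ref{split}), substitute $v=L(1+\varphi(w))/2$. Then
$$
v(L-v)=\frac{L^2}{4(1+w^2)},\qquad
\frac1v+\frac1{L-v}=\frac{4(1+w^2)}{L},\qquad
dv=\frac{L\,dw}{2(1+w^2)^{3/2}}.
$$
Thus the conditional density of $w_I(D)$ is proportional to
$$
(1+w^2)^{-(m+1)/2}\quad\text{if}\quad D=G,\qquad
e^{-m^2w^2/(2L)}\quad\text{if}\quad D=T.
$$
The first function is proportional to
$\int_0^\infty re^{-w^2r^2/2}\,r^{m-1}e^{-r^2/2}\,dr$, hence to the density of
$Z/R$. The second shows that $Z_I$ is conditionally standard normal. So the
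conditional laws of $w_I(G)$ and of $Z_I$ do not depend on the increments of
generation $j$. These increments determine $D(n)$ and all the variables
attached to earlier generations, and (a) and (b) follow by induction on $j$.
\hfill$\Box$

\subsection{Proof of Lemma~\ref{lemchain}}

Fix a chain, and write $m_j:=|I_j|$ and $Z_j:=Z_{I_j}$. We treat $D=G$ and
$D=T$ together. Put $D_j:=D(I_j)$, and let $r_j$ be the denominator of
$w_{I_j}(D)$ in (\ref{coupling}). Set
$$
\varepsilon_j:=\frac{D_j-m_j}{\sqrt{m_j}},\qquad
\eta_j:=r_j-\sqrt{m_j},\qquad
d_j:=D_j\,\varphi(Z_j/r_j).
$$
By (\ref{split}), we have $D_{j+1}=(D_j\pm d_j)/2$, that is,
\begin{equation}\label{recursion}
\varepsilon_{j+1}=\frac{1}{\sqrt2}
\left(\varepsilon_j\pm\frac{d_j}{\sqrt{m_j}}\right)\!.
\end{equation}

We first prove by induction that
\begin{equation}\label{sumeps}
\sum_{j\leq k}\varepsilon_j^2\leq64\,y\quad\text{for}\quad 0\leq k\leq J.
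\end{equation}
To begin with, $\varepsilon_0^2\leq y^2/n\leq y$. Suppose that (\ref{sumeps})
holds for some $k<J$, and let $j\leq k$. Then
$|\varepsilon_j|\leq8\sqrt{y}\leq\sqrt{m_j}/2$, so $m_j/2\leq D_j\leq3m_j/2$.
If $D=G$, then $\eta_j=Y_{I_j}$. If $D=T$, then
$$
|\eta_j|=\bigg|\frac{m_j}{\sqrt{D_j}}-\sqrt{m_j}\bigg|
=\frac{m_j\,|\varepsilon_j|}{D_j+\sqrt{m_jD_j}}\leq|\varepsilon_j|.
$$
In both cases,
\begin{equation}\label{sumeta}
\sum_{j\leq k}\eta_j^2\leq64\,y,\quad\text{and so}\quad
r_j\geq\frac{\sqrt{m_j}}{2}\quad\text{for}\quad j\leq k.
\end{equation}
Consequently $|d_j|\leq D_j|Z_j|/r_j\leq3\sqrt{m_j}\,|Z_j|$, and
(\ref{recursion}) yields
$$
\varepsilon_{j+1}^2\leq\tfrac12\big(|\varepsilon_j|+3|Z_j|\big)^2
\leq\tfrac34\,\varepsilon_j^2+14\,Z_j^2.
$$
Summing over $j\leq k$ gives
$\sum_{j\leq k+1}\varepsilon_j^2\leq y+48\,y+14\,y\leq64\,y$. This proves
(\ref{sumeps}), and with it (\ref{sumeta}) for every $k<J$. In particular
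$|\varepsilon_J|\leq\sqrt{\delta}/2$, whence $G(I_J)\leq3\delta/2$.

Next we compare $d_j$ with $d_j^*:=m_j\,\varphi(Z_j/\sqrt{m_j})$, which is the
same for $G$ and for $T$. Since $\varphi$ is $1$-Lipschitz and vanishes at
$0$, we have, for $j<J$,
$$
|d_j-d_j^*|\leq|D_j-m_j|\,\frac{|Z_j|}{r_j}
+m_j|Z_j|\,\bigg|\frac1{r_j}-\frac1{\sqrt{m_j}}\bigg|
=\frac{\sqrt{m_j}}{r_j}\,|Z_j|\big(|\varepsilon_j|+|\eta_j|\big).
$$
By (\ref{energy}), (\ref{sumeps}), (\ref{sumeta}) and the Cauchy-Schwarz
inequality,
$$
\sum_{j<J}|d_j-d_j^*|\leq2\sqrt{y}\,\big(8\sqrt{y}+8\sqrt{y}\,\big)=32\,y.
$$
Writing $d_j^G$ and $d_j^T$ for the two versions of $d_j$, we obtain
$\sum_{j<J}|d_j^G-d_j^T|\leq64\,y$.

The value of $D$ at the midpoint of $I_j$ is the average of its values at the
endpoints, plus $d_j/2$. Hence, in passing from $I_j$ to $I_{j+1}$, the
maximum of $|G-T|$ over the two endpoints grows by at most $|d_j^G-d_j^T|/2$.
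This maximum is at most $y$ for $I_0=[0,n]$, so it is at most $33\,y$ for
$I_J$. Every interval of generation $J$ ends a chain, and the lemma follows.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{theoKMT}}

By Remark~\ref{remspace} we may fix $n$. We use the coupling of
Section~\ref{seccoupling}, which does not depend on $y$. Inequality
(\ref{kmt}) is trivial for $y<1$, so let $y\geq1$. If $n<256\,y$, then, by
\ref{F1}, $\Delta_n\leq n+\sqrt{n}\sup|\mathbb{B}|\leq272\,y$ outside an event
of probability at most $2e^{-2y}$, and (\ref{kmt}) holds. Otherwise, choose
$J\geq0$ such that
$$
256\,y\leq\delta:=n2^{-J}<512\,y.
$$
Note that $2^J\leq n$. We discard three events.

\begin{enumerate}[label=(\roman*)]
\item
\emph{One of $G(n)$, $T(n)$ is less than $n-y$.} By Lemma~\ref{lemsplit}(c),
this has probability at most $2e^{-y/2}$.

\item
\emph{Some chain violates (\ref{energy}).} A $\chi_m$ variable $R$ satisfies
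$\mathbb{E}(e^{\lambda R^2})=(1-2\lambda)^{-m/2}$ for $\lambda<1/2$. Markov's
inequality with $\lambda=(1-v^{-2})/2$ bounds $\mathbb{P}\{R\geq v\sqrt m\}$
for $v>1$, and $\mathbb{P}\{R\leq v\sqrt m\}$ for $0<v<1$, by
$$
v^me^{-m(v^2-1)/2}\leq e^{-m(v-1)^2/2},
$$
where we used $v\leq e^{v-1}$. Thus $\mathbb{P}\{Y_I^2>z\}\leq2e^{-z/2}$ for
$z>0$, and integration gives $\mathbb{E}(e^{Y_I^2/4})\leq3$. Also
$\mathbb{E}(e^{Z_I^2/4})=\sqrt2$. All these variables are independent and
there are $2^J$ chains. The event therefore has probability at most
$2^J(3\sqrt2)^Je^{-y/4}\leq n^4e^{-y/4}$.

\item
\emph{The oscillation of $\mathbb{V}$ exceeds $4\delta$ on some interval of
generation $J$.} To bound the probability, represent $\mathbb{V}(t)$ as
$\mathbb{W}(t)+(1-\mathbb{W}(n)/n)\,t$. Suppose that, on each interval of
generation $J$, $\mathbb{W}$ stays within $\delta$ of its value at the left
endpoint. Then $|\mathbb{W}(n)|\leq n$, the slope $1-\mathbb{W}(n)/n$ lies in
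$[0,2]$, and each oscillation of $\mathbb{V}$ is at most $4\delta$. By
\ref{F1}, the event has probability at most $2ne^{-\delta/2}$.
\end{enumerate}

The three bounds add up to at most $5n^4e^{-y/4}$. Assume that none of the
events occurs, so that Lemma~\ref{lemchain} applies. Given $t\in[0,n]$, let
$s$ be the largest point of $\{0,\delta,\dots,n\}$ with $G(s)\leq t$. If
$s<n$, then $G(s)\leq t<G(s+\delta)$, and so
$\lfloor s\rfloor\leq N(t)<s+\delta$. If $s=n$, then $N(t)=n$ and
$t-G(s)\leq y$. In both cases,
$$
|N(t)-s|\leq\delta\quad\text{and}\quad
|t-T(s)|\leq\big(t-G(s)\big)+|G(s)-T(s)|\leq\tfrac32\,\delta+33\,y\leq2\delta.
$$
The segment between $t$ and $T(s)$ is thus covered by at most three intervals
of generation $J$. Since $\mathbb{V}(T(s))=s$, we get
$|\mathbb{V}(t)-s|\leq12\,\delta$. By (\ref{DeltaNV}), it follows that
$\Delta_n\leq13\,\delta\leq7000\,y$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{main}}

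We start from the same identity as \cite{HN2002} and \cite{ABL2015}. The $X_i$
are almost surely distinct, so
$$
\int_{(-\infty,t]}\mathbb{F}_n(s)\,d\mathbb{F}_n(s)
=\frac1{n^2}\sum_{i=1}^{n\mathbb{F}_n(t)}i
=\frac12\,\mathbb{F}_n(t)^2+\frac1{2n}\,\mathbb{F}_n(t).
$$
With $u=F(t)$, this gives
\begin{equation}\label{identity}
\overline{\alpha}_n(t)=u\,\beta_n(u)
+\frac{\beta_n(u)^2+\mathbb{U}_n(u)}{2\sqrt n}.
\end{equation}
The quadratic term is controlled by the coupling itself. Indeed, since
$|\beta_n|\leq\sqrt n$,
$$
\beta_n^2\leq\mathbb{B}_n^2+2\beta_n(\beta_n-\mathbb{B}_n)
\leq\mathbb{B}_n^2+2\Delta_n.
$$
Inserting this into (\ref{identity}), we obtain
$$
\sqrt n\,\sup_{t\in\mathbb{R}}\big|\overline{\alpha}_n(t)
-F(t)\,\mathbb{B}_n(F(t))\big|
\leq2\Delta_n+\frac12\Big(1+\sup_{[0,1]}\mathbb{B}_n^2\Big).
$$
Let $y\geq1$. By (\ref{kmt}) and \ref{F1}, the right-hand side is less than
$15000\,y$ outside an event of probability at most
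$5n^4e^{-y/4}+2e^{-2y}\leq7n^4e^{-y/4}$. For $0<y<1$ the last bound exceeds
one, so it is valid for all $y>0$. The choice $y=16\log n+x/15000$ yields
(\ref{estimation}) with $A=240000$, $B=7$ and $C=1/60000$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Alvarez-Andrade {\it et al.}(2015)]{ABL2015}
Alvarez-Andrade, S., Bouzebda, S. and Lachal, A. (2015).
Some asymptotic results for the integrated empirical process with applications
to statistical tests. arXiv:1505.07345.

\bibitem[Alvarez-Andrade {\it et al.}(2016)]{ABL2016}
Alvarez-Andrade, S., Bouzebda, S. and Lachal, A. (2016).
Strong approximations for the $p$-fold integrated empirical process with
applications to statistical tests. arXiv:1611.04513.

\bibitem[Bretagnolle and Massart(1989)]{BM1989}
Bretagnolle, J. and Massart, P. (1989).
Hungarian constructions from the nonasymptotic viewpoint.
{\it Ann. Probab.}, {\bf 17}, 239--256.

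\bibitem[Cacoullos(1965)]{Cacoullos1965}
Cacoullos, T. (1965). A relation between $t$ and $F$-distributions.
{\it J. Amer. Statist. Assoc.}, {\bf 60}, 528--531.

\bibitem[Carter and Pollard(2004)]{CP2004}
Carter, A. and Pollard, D. (2004). Tusn\'ady's inequality revisited.
{\it Ann. Statist.}, {\bf 32}, 2731--2741.

\bibitem[Chatterjee(2012)]{Chatterjee2012}
Chatterjee, S. (2012). A new approach to strong embeddings.
{\it Probab. Theory Related Fields}, {\bf 152}, 231--264.

\bibitem[Cs\"org\H{o} {\it et al.}(1987)]{CHS1987}
Cs\"org\H{o}, M., Horv\'ath, L. and Steinebach, J. (1987).
Invariance principles for renewal processes.
{\it Ann. Probab.}, {\bf 15}, 1441--1460.

\bibitem[Cs\"org\H{o} and R\'ev\'esz(1978)]{CR1978}
Cs\"org\H{o}, M. and R\'ev\'esz, P. (1978).
Strong approximations of the quantile process.
{\it Ann. Statist.}, {\bf 6}, 882--894.

\bibitem[Dvoretzky {\it et al.}(1956)]{DKW1956}
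Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956).
Asymptotic minimax character of the sample distribution function and of the
classical multinomial estimator.
{\it Ann. Math. Statist.}, {\bf 27}, 642--669.

\bibitem[Henze and Nikitin(2002)]{HN2002}
Henze, N. and Nikitin, Ya.~Yu. (2002).
Watson-type goodness-of-fit tests based on the integrated empirical process.
{\it Math. Methods Statist.}, {\bf 11}, 183--202.

\bibitem[Hoyle {\it et al.}(2014)]{HHM2014}
Hoyle, E., Hughston, L.~P. and Macrina, A. (2014).
Stable-$\frac12$ bridges and insurance. arXiv:1005.0496, version of April 2014.

\bibitem[Koml\'os {\it et al.}(1975)]{KMT1975}
Koml\'os, J., Major, P. and Tusn\'ady, G. (1975).
An approximation of partial sums of independent RV's and the sample DF. I.
{\it Z. Wahrscheinlichkeitstheorie verw. Gebiete}, {\bf 32}, 111--131.

\bibitem[Krishnapur(2020)]{Krishnapur2020}
Krishnapur, M. (2020). One idea and two proofs of the KMT theorems.
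arXiv:2008.03287.

\bibitem[Mason and van Zwet(1987)]{MvZ1987}
Mason, D.~M. and van Zwet, W.~R. (1987).
A refinement of the KMT inequality for the uniform empirical process.
{\it Ann. Probab.}, {\bf 15}, 871--884.

\bibitem[Massart(2002)]{Massart2002}
Massart, P. (2002). Tusnady's lemma, 24 years later.
{\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 38}, 991--1007.

\bibitem[Pollard(2002)]{Pollard2002}
Pollard, D. (2002). {\it A User's Guide to Measure Theoretic Probability}.
Cambridge University Press, Cambridge.

\bibitem[Revuz and Yor(1999)]{RY1999}
Revuz, D. and Yor, M. (1999).
{\it Continuous Martingales and Brownian Motion}, third edition.
Springer, Berlin.

\end{thebibliography}

\end{document}
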